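# Interventions and Escape from Collapse in Gaussian Multimodal Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion model driven by the exact empirical score ends by collapsing onto one training point. In multimodal models, the timing of the sampler's decisions is probed by an intervention: the difference mode is kicked with noise and deterministic sampling is resumed. We ask what this experiment does to collapse, and whether a kicked trajectory that has collapsed can escape. We treat two Ornstein–Uhlenbeck processes with relaxation rate $\beta$ and symmetric coupling $0\le g<\beta$, with exponentially many Gaussian training points, in the limit of large dimension. If $g\le\beta/3$, or if the kick at most doubles the variance of the mode, any collapse after the kick is final. In this case we find the exact kick strength that changes the output, and the size of the change. Before the joint collapse time every kick changes the output, and the untouched common mode moves by an amount that does not vanish with the kick. If $g>\beta/3$, a further dynamical regime appears: a sufficiently strong and early kick makes the sampler collapse onto arbitrarily many training points in succession. The proofs rest on a limit theorem for trajectories that do not follow the forward marginals.

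## 1. Introduction

Diffusion models generate data by reversing a noising process, either stochastically or along a deterministic flow [1, 2]. For the exact empirical score, Biroli et al. [3] identified a noise regime, a speciation regime and a collapse regime. In the last one, the posterior over the training set is carried by a single example. The onset of collapse is computed with the random energy model (REM) [4].

Albrychiewicz, Franco Valiente and Chen [5] extended this picture to two coupled modalities. Their common and difference modes gain signal at different rates, which opens a synchronization gap. To probe the gap, they inject noise into the difference mode of a deterministic sampler and measure how both modes of the output change. They run this experiment on a trained network, and their theory does not cover it.

In this work we ask what the experiment does in the solvable model. Does the kick change the memorized sample? Does the common mode respond? Once the kicked trajectory has collapsed onto a training point, must it stay there?

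Existing computations of collapse [3, 5–8] evaluate the REM at a point drawn from the forward process. This suffices for an unperturbed sampler, which has the forward marginals. A kicked trajectory does not, and its position depends on the training set through its entire past. Basins of attraction have been computed for dense associative memories [9], where the energy landscape is fixed. In fixed dimension, late time attraction to training points and the resulting partition of noise space are studied in [10–12]. We know of no earlier rigorous description of a macroscopically perturbed trajectory through collapse.

In §2 we state such a description. As the dimension grows, the trajectory follows a deterministic path that alternates between population dynamics and capture by single training points. The theorem requires the switches of this path to be nondegenerate, which we verify in each application.

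In §3 we solve the intervention experiment when $g\le\beta/3$ or the kick at most doubles the variance of the difference mode. Every capture after the kick is then final. The critical kick strength is positive only after the joint collapse time. Earlier, an arbitrarily weak kick produces jumps in both modes, and the product of the two jumps is independent of the coupling.

In §4 we show that both conditions are sharp. For every $g>\beta/3$, strong and early kicks produce a *hopping regime*, in which the denoised estimate rests on one training point after another. For every kick that more than doubles the variance, there are parameters for which a collapsed trajectory survives the kick and escapes later.

The limit theorem is proved in Appendices A and B. In place of time reversal we use Liouville's theorem, which limits how atypical the training set can look from the position of the sampler.

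## 2. Theoretical Framework of Interventions

The forward process of [5] is

$$
dZ=MZ\,dt+\sigma_W\,dW,\qquad M=\begin{pmatrix}-\beta&g\\ g&-\beta\end{pmatrix}\otimes I_d,\qquad 0\le g<\beta .
$$

For $Z=(X,Y)$, the common and difference modes are $Z_\pm=(X\pm Y)/\sqrt2$. With $\gamma_\pm=2(\beta\mp g)$, their noise variances and signal to noise ratios are

$$
Q_\pm=\sigma_W^2\,\frac{1-e^{-\gamma_\pm t}}{\gamma_\pm},\qquad \chi_\pm=\frac{\sigma^2}{\sigma_W^2}\,\frac{\gamma_\pm}{e^{\gamma_\pm t}-1}.
$$

As in the collapse computation of [5, Appendix A], the training points are $\sigma z_1,\dots,\sigma z_n$, with $z_i$ independent standard Gaussians in $\mathbb R^{2d}$. We take $n=\lfloor e^{Rd}\rfloor$ with $R=2\alpha>0$, and let $d\to\infty$ with all other parameters fixed.

We drop the subscript $\pm$ in formulas that hold for each mode, and $\sum_\pm$ adds the two modes. Inner products are normalized as $\langle x,y\rangle=x\cdot y/d$, with norm $\|\cdot\|$. "With high probability" (w.h.p.) means with probability tending to one. The joint collapse time of [5] is defined by

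$$
\sum_\pm\log\big(1+\chi(t_C)\big)=2R. \tag{2.1}
$$

The sampler is the probability flow $dZ/dt=MZ-\frac12\sigma_W^2\nabla\log p_t^{(n)}(Z)$, where $p^{(n)}_t$ is the noised empirical density. It starts from $p^{(n)}_T$ and runs toward $t=0$. A dot denotes the derivative in generation time $\tau=T-t$, and "before" and "after" refer to $\tau$. Put $w=Z/\sqrt Q$ and $a=\sqrt\chi$. Since $\dot a/a=\sigma_W^2/(2Q)$, the flow becomes

$$
\dot w=\dot a\,m,\qquad m=\sum_i\pi_iz_i,\qquad \pi_i=e^{-d(E_i-F)},\qquad E_i=\frac12\sum_\pm\|w-az_i\|^2. \tag{2.2}
$$

Here the free energy $F$ normalizes the weights. The trajectory is *captured* by $z_i$ at a given time if $\pi_i\to1$ in probability.

An intervention of strength $\rho>0$ at time $t_{\rm int}\le T$ is the replacement

$$
w_-\ \longleftarrow\ w_-+\sqrt{\rho\,(1+\chi_-)}\;\zeta, \tag{2.3}
$$

with $\zeta$ an independent standard Gaussian. It multiplies the variance of the difference mode by $1+\rho$. The *baseline* is the same trajectory without the kick.

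We next recall the REM at a fixed position $w$. For $0<\lambda\le1$ define

$$
D=\frac1{1+\lambda\chi},\qquad b=\lambda aD,
$$

$$
f(\lambda)=\frac1{2\lambda}\Big(\sum_\pm\big[\lambda D\|w\|^2-\log D\big]-2R\Big),\qquad H(\lambda)=\frac12\sum_\pm\big[b^2\|w\|^2+D-1-\log D\big].
$$

Write $\mathcal N$ for the standard Gaussian law. Completing the square gives

$$
e^{Rd}\,e^{-d\lambda E(z)}\,\mathcal N(dz)=e^{-d\lambda f(\lambda)}\,\mathcal N(bw,D)(dz). \tag{2.4}
$$

The law $\mathcal N(bw,D)$ has relative entropy $dH$ with respect to $\mathcal N$, and mean energy $f+(R-H)/\lambda$.

One has $\lambda^2f'=R-H$, and $H$ increases strictly from zero. Hence $f$ has a unique maximizer $\lambda_*$ in $(0,1]$. It equals $1$ if $H(1)\le R$, and solves $H(\lambda_*)=R$ otherwise. We call $\mathsf F=f(\lambda_*)$ the *bulk free energy*. Unless stated otherwise, $\lambda$, $b$ and $D$ are evaluated at $\lambda_*$, which is locally Lipschitz in $(w,t)$. Along any motion $\dot w=\dot a\,m$, the envelope theorem gives

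$$
\dot{\mathsf F}=\kappa+\sum_\pm\dot aD\,\langle w,m-bw\rangle,\qquad \kappa=\sum_\pm a\dot aD>0. \tag{2.5}
$$

We now define the *limit path*. Its state consists of $w$ and finitely many *marked* training points, regarded as vectors in an abstract inner product space for each mode. Initially, the path is held by the marked point of lowest energy if that energy is below $\mathsf F$, and is free otherwise. It evolves by three rules.

- **(C)** While the path is held by $z_j$, we set $m=z_j$, so $w-az_j$ and $E_j$ are constant. The path is released, and becomes free, at the first later time when $\mathsf F=E_j$.
- **(L)** While the path is free and $H(1)<R$, we set $m=bw$ with $\lambda=1$. This is the liquid phase.
- **(N)** If the path is free and $H(1)\ge R$, a new point $z=bw+\sqrt D\,\eta$ is marked and holds the path. In each mode, $\eta$ is a unit vector orthogonal to all earlier vectors.

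Under (N) the new point has energy $\mathsf F$, and $\dot{\mathsf F}=\kappa$ by (2.5). It therefore holds the path for a positive time. Under (L) the vector $w/\sqrt{1+\chi}$ is constant. If $r$ is its squared norm, then

$$
2H(1)=\sum_\pm\Big[\log(1+\chi)+(r-1)\frac{\chi}{1+\chi}\Big], \tag{2.6}
$$

which increases strictly during generation.

The *level* of the path is $E_j$ under (C) and $\mathsf F$ under (L). We call the path *regular* on a compact interval of positive times if:

1. it has finitely many switches;
2. the derivative $\dot{\mathsf F}$ under (C) is strictly negative at each release;
3. every marked point not holding the path has energy strictly above the level, except at the instant of its own release.

Finally, we specify the initial conditions in finite dimension. Relabel the training set so that the marked points are $z_1,\dots,z_k$. The state is *fresh* if, after removing a part of mass $o(1)$, the joint law of $(w,z_1,\dots,z_n)$ is at most

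$$
e^{o(d)}\;\mathcal N_{\Gamma^0}\otimes\mathcal N^{\otimes(n-k)}. \tag{2.7}
$$

Under $\mathcal N_{\Gamma^0}$ the two modes of $(w,z_1,\dots,z_k)$ are independent, each with $d$ independent centered Gaussian coordinates of covariance $\Gamma^0_\pm>0$. Events that are exponentially unlikely under this product law have vanishing probability in a fresh state. In particular, the Gram matrices $\Gamma_\pm$ of $(w,z_1,\dots,z_k)$ converge to $\Gamma_\pm^0$.

**Theorem 1.** *Start (2.2) from a fresh state, and suppose that the limit path with the same Gram matrices is regular on a compact interval beginning at that time. Then its marked points can be matched with distinct training points so that all inner products converge in probability, uniformly on the interval. Away from the switching times, the trajectory is captured by the matching point under (C), and $\max_i\pi_i\to0$ under (L).*

*If the path is regular on all such intervals and is eventually held by one point, the sampler outputs that training point w.h.p.*

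We will use the following *marking rule*. Suppose a state is fresh, and some unmarked point, with a random index, has the limiting form $bw+\sqrt D\eta$. Here $b,D$ may be any constants for which $H=R$. Then the state remains fresh when this point is marked. Indeed, relabelling costs a factor $n$ in (2.7), and on points of this form $n\,\mathcal N(dz)=e^{o(d)}\mathcal N(bw,D)(dz)$.

We also need a formula for the margin of a point $z$ of energy $E$. For every $\lambda\in(0,1]$,

$$
2\lambda\big(f(\lambda)-E\big)=\sum_\pm\Psi-2R,\qquad \Psi=\|z\|^2-\log D-\frac{\|z-bw\|^2}{D}. \tag{2.8}
$$

If $z$ was created by (N) with parameters $\lambda_1,D_1$, the left side vanished at its creation. Subtracting gives

$$
2\lambda\big(f(\lambda)-E\big)=\sum_\pm\Big[\log\frac{D_1}{D}+1-\frac{\|z-bw\|^2}{D}\Big]. \tag{2.9}
$$

## 3. The Regime of Final Collapse

With $\chi_\pm$ evaluated at $t_{\rm int}$, define the critical strength

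$$
\rho_c=\max_{0<\lambda\le1}\ \frac{1+\lambda\chi_-}{\lambda^2\chi_-(1+\chi_-)}\left\{\sum_\pm\Big[\log(1+\lambda\chi)+\frac{\lambda(1-\lambda)\chi}{1+\lambda\chi}\Big]-2R\right\}. \tag{3.1}
$$

Each square bracket is at most $\log(1+\chi)$, with equality at $\lambda=1$. Thus $\rho_c>0$ for $t_{\rm int}<t_C$ and $\rho_c<0$ for $t_{\rm int}>t_C$.

Let $t_1$ be the largest $t\le t_{\rm int}$ for which

$$
\sum_\pm\log(1+\chi)+\rho\,\frac{\chi_-}{1+\chi_-}\ \ge\ 2R. \tag{3.2}
$$

Put $r_+=1$ and $r_-=1+\rho$. Let $b_1,D_1$ be the REM parameters at time $t_1$ and at $\|w\|^2=r(1+\chi)$. Finally, set

$$
\mu=b_1\sqrt{1+\chi(t_1)},\qquad \varrho=\sqrt{\frac{\chi}{1+\chi}}\ \Bigg|_{t=\min(t_{\rm int},\,t_C)} .
$$

**Theorem 2.** *Let $t_{\rm int}\ne t_C$, and assume $g\le\beta/3$ or $\rho\le1$.*

*(i) If $\rho<\rho_c$, the kicked trajectory stays captured by the baseline output, and the two outputs agree w.h.p.*

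*(ii) If $\rho>\rho_c$, the kicked trajectory is liquid for $t_1<t<t_{\rm int}$. For all $t<t_1$ it is captured by one training point, which is its output and differs w.h.p. from the baseline output. In each mode, the mean square difference of the outputs converges in probability to*

$$
\Delta^2=\sigma^2\big(1-2\varrho\mu+r\mu^2+D_1\big). \tag{3.3}
$$

We first show that a newly created point cannot lose the path.

**Lemma 3.** *Suppose a point is created by (N) at a time when $\|w_+\|^2=1+\chi_+$. It is never released if $g\le\beta/3$, or if $\|w_-\|^2\le2(1+\chi_-)$ at that time.*

*Proof.* Use the subscript $1$ for values at creation. Put $x=\lambda_1\chi_1$ and $\nu=\lambda_1D_1\|w_1\|^2\le\|w_1\|^2/(1+\chi_1)$. At a later time let $\theta=a/a_1>1$, and take a trial value $\lambda=\ell\lambda_1$ with $\ell\le1$. We have

$$
(z-bw)/D=z-\lambda a(w-az),\qquad w-az=D_1w_1-a_1\sqrt{D_1}\,\eta .
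$$

The summand of (2.9) is therefore

$$
\log\frac{1+x\ell\theta^2}{1+x}+1-\frac{(1+x\ell\theta)^2+x\nu(1-\ell\theta)^2}{(1+x)(1+x\ell\theta^2)}. \tag{3.4}
$$

Since $\mathsf F\ge f(\lambda)$, it suffices to make the sum over modes positive for one $\ell$.

If $\nu\le2$ in both modes, take $\ell=1$. Then (3.4) equals

$$
\log\frac{1+x\theta^2}{1+x}-(\nu-1)\frac{x(\theta-1)^2}{(1+x)(1+x\theta^2)}.
$$

This is positive, because the logarithm is at least $x(\theta^2-1)/(1+x\theta^2)$.

Now let $g\le\beta/3$. The rate $\dot\chi/\chi=\gamma/(1-e^{-\gamma t})$ increases with $\gamma$, while its ratio to $\gamma$ decreases. As $\gamma_+\le\gamma_-\le2\gamma_+$, we obtain $\theta_+\le\theta_-\le\theta_+^2$. Take $\ell=1/\theta_-$.

For the difference mode, (3.4) equals $\log y+1-1/y$ with $y=(1+x\theta)/(1+x)>1$, so it is positive. For the common mode, $\ell\theta\le1\le\ell\theta^2$ and $\nu\le1$. The numerator in (3.4) is convex in $\ell\theta\in[0,1]$, and is at most $(1+x)^2$ at both ends. Hence this summand is nonnegative. ∎

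*Proof of Theorem 2.* Before the kick, $w=az_I+\xi$ in law, with $I$ uniform and $\xi$ standard Gaussian. We write $z_*$ for the baseline output, divided by $\sigma$.

*Intervention before collapse.* Let $t_{\rm int}>t_C$. Compare the empirical density of $w$ with the population density $\mathcal N(0,1+\chi)$. In their ratio, the term of index $I$ tends to zero by (2.1), and the other terms have total mean at most one. The state is therefore fresh, with no marked point.

By Theorem 1 and Lemma 3, the baseline is captured at $t_C$ and is never released. In terms of the state before the kick,

$$
z_*=\varrho\,w/\sqrt{1+\chi}+\sqrt{1-\varrho^2}\,\eta .
$$

This form has $H=R$, so we may mark $z_*$ already at $t_{\rm int}$. Adding the independent Gaussian kick preserves freshness.

Along the kicked limit path, $w$ is a combination of its initial value and of vectors orthogonal to both that value and $z_*$. Its correlation with $z_*$ is thus at most $\varrho_+$ in the common mode, and strictly less than $\varrho_-$ in the difference mode. Apply $\log y+1-cy\le-\log c$ to (2.8), with $y=1/D$. This gives

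$$
\sum_\pm\Psi<-\sum_\pm\log(1-\varrho^2)=2R .
$$

So $z_*$ always has energy above $\mathsf F$. By (2.6), a new point is created at $t_1$. By Lemma 3 it is never released, and the path is regular.

*Intervention after collapse.* Let $t_{\rm int}<t_C$ and mark $z_I$. The state is fresh, with or without the kick. In the limit, $w-az_I$ is orthogonal to $z_I$, with squared norms $N_+=1$ and $N_-=1+\rho(1+\chi_-(t_{\rm int}))$. At the kick, and for as long as $z_I$ holds the path, its summand in (2.8) is

$$
\Psi=\log(1+\lambda\chi)+1-\frac{1+\lambda^2\chi N}{1+\lambda\chi}. \tag{3.5}
$$

Thus $E_I<\mathsf F$ just after the kick if $\rho<\rho_c$, and $E_I>\mathsf F$ if $\rho>\rho_c$.

Suppose $\rho<\rho_c$, and choose $\lambda$ with a positive margin at the kick. If $\rho\le1$, then $N\le2+\chi$ from then on. The derivative $\partial_\chi\Psi$ has the sign of $2+\lambda\chi-\lambda N\ge0$, so the margin persists. If instead $g\le\beta/3$, let $\lambda$ decrease in proportion to $1/a_-$. Then, in both modes, $\lambda\chi$ is nondecreasing and $\lambda^2\chi$ is nonincreasing, so again the margin persists. The case $\rho=0$ shows that $z_*=z_I$ w.h.p., and (i) follows.

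Suppose $\rho>\rho_c$. A new point $z$ is created at $t_1$ and is never released. For regularity, we must check that $z_*$ stays above the level.

Until $t_1$ we have $\langle w,z_*\rangle\le a$ and $\|w\|^2\ge1+\chi$. Under (L), the vector $e=z_*-bw$ therefore satisfies $\|e\|^2\ge D$ and $\langle w,e\rangle\le0$. By (2.5),

$$
\dot E_*-\dot{\mathsf F}=\sum_\pm\dot a\,\big[a(\|e\|^2-D)-D\langle w,e\rangle\big]\ge0 .
$$

After $t_1$ the level is constant, and $\dot E_*=\sum_\pm\dot a\,\langle w-az_*,z-z_*\rangle$. Each of these inner products is nondecreasing in time. With $h=\langle w,z_*\rangle\le a$, its initial value is

$$
b(\|w\|^2-h^2)+(a-h)(1-bh)\ge0 .
$$

Hence the path is regular.

In both cases of (ii), the new point has squared norm $r\mu^2+D_1$ and inner product $\varrho\mu$ with $z_*$. This proves (3.3). ∎

The maximum over $\lambda$ of $\frac12\sum_\pm\Psi$ in (3.5) is the generalized mutual information of mismatched decoding [13]. That classical quantity decides which training point is favored at the instant of the kick. Theorem 2 shows that, under its hypotheses, the same quantity decides the final output.

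Now fix $t_{\rm int}>t_C$ and let $\rho\downarrow0$ after $d\to\infty$. Then $t_1\to t_C$, and for every $0\le g<\beta$,

$$
\Delta_\pm^2\ \longrightarrow\ \frac{2\sigma^2}{1+\chi_\pm(t_C)},\qquad \Delta_+\Delta_-\ \longrightarrow\ 2\sigma^2e^{-2\alpha}. \tag{3.6}
$$

With the population score the modes are independent, and the common mode would not respond at all. With the empirical score it jumps, because both modes must come from the same training point. The coupling fixes the ratio of the two jumps and leaves their product unchanged. The single mode collapse times $t_{C_\pm}$ of [5] do not enter: the sampler acquires resistance to weak kicks exactly at the joint time $t_C$.

## 4. The Hopping Regime

Two effects compete while a point holds the trajectory. The trajectory moves toward the point, which strengthens its hold. Meanwhile the relative weight of the two modes in the energy changes, which favors other points. The second effect is a dynamical counterpart of the level crossings behind temperature chaos in random energy models [14]. Beyond $g=\beta/3$ it can win repeatedly.

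**Theorem 4.** *Let $\beta/3<g<\beta$, with $\alpha,\sigma,\sigma_W>0$ arbitrary, and let $k\ge1$. Take $\rho$ sufficiently large, let $t_1$ solve (3.2) with equality, and apply the kick at any $t_{\rm int}\ge t_1$. Then there are deterministic times $t_1>t_2>\dots>t_{k+1}>0$, and $k$ distinct training points, such that the trajectory is captured by the $j$th point for $t_{j+1}<t<t_j$.*

*As $\rho\to\infty$, the delays $t_1-t_j$ converge to the numbers $s_j$ determined by $s_1=0$ and*

$$
\frac{e^{(\beta-g)u}-1}{2\sinh^2(gu)}=e^{-(\beta+g)s_j},\qquad u=s_{j+1}-s_j>0. \tag{4.1}
$$

*Proof.* As $\rho\to\infty$ we have $t_1\to\infty$, so the kick precedes $t_C$. The proof of Theorem 2 shows, for every $g$ and $\rho$, that the kicked state is fresh and that the baseline point stays above $\mathsf F$. The path is liquid until $t_1$. It remains to show that it then makes $k$ regular releases.

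Put $s=t_1-t$, $\epsilon=\chi_+(t_1)$ and $\epsilon'=\chi_-(t_1)=o(\epsilon)$. The following estimates hold for bounded $s$. Between switches they also hold after one differentiation in $s$. First,

$$
a_+/\sqrt\epsilon\to e^{(\beta-g)s},\qquad a_-/\sqrt{\epsilon'}\to e^{(\beta+g)s}.
$$

Points created by (N) have $\|z\|^2\le2R+1$ in each mode. Hence, by (2.2) and (3.2),

$$
w_+=e_++O(\sqrt\epsilon),\qquad \sqrt{\epsilon'}\,w_-=e_-+O(\epsilon'),
$$

where $e_\pm$ are multiples of $w_\pm(t_1)$ with $\|e_+\|=1$ and $\|e_-\|^2=2R+O(\epsilon)$.

The equation $H(\lambda)=R$ now gives $\lambda a_-/\sqrt{\epsilon'}=1+O(\epsilon)$. Its root equals $1$ at $s=0$ and then decreases, so it is $\lambda_*$. Consequently

$$
b_+/\sqrt\epsilon\to e^{-2gs},\qquad b_-w_-=(1+O(\epsilon))\,e_-+O(\epsilon').
$$

Apply (2.9) to the $j$th point $z_j=b_jw_j+\sqrt{D_j}\,\eta_j$, where the subscript $j$ denotes values at its creation. Since $\eta_j\perp e_-$, the difference mode contributes $O(\epsilon^2+\epsilon')=o(\epsilon)$.

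Let $\delta_j$ be the increase of $a_+$ during the time for which $z_j$ has held the path so far. In the common mode $\langle w,\eta_j\rangle=\sqrt{D_j}\,\delta_j$, and so

$$
\|z_j-bw\|^2=D_j-2bD_j\delta_j+(b_j-b)^2+o(\epsilon).
$$

Since $D_j/D=1+O(\epsilon)$, we obtain

$$
2\lambda(\mathsf F-E_j)=2b_+\delta_j-(b_{j,+}-b_+)^2+o(\epsilon). \tag{4.2}
$$

Assume inductively that the creation time of $z_j$ converges to $s_j$. While it holds the path, put $u=s-s_j$. After division by $\epsilon$, (4.2) converges in $C^1$ to

$$
2e^{(\beta-3g)s_j-2gu}\Big[e^{(\beta-g)u}-1-2e^{-(\beta+g)s_j}\sinh^2(gu)\Big]. \tag{4.3}
$$

This function vanishes at $u=0$ with positive slope. Its other zeros solve (4.1), whose left side equals

$$
\frac{e^{(\beta-g)u}-1}{e^{2gu}-1}\cdot\frac{2}{1-e^{-2gu}} .
$$

Because $\beta-g<2g$, this expression decreases from $\infty$ to $0$ with strictly negative derivative. So (4.3) has one positive zero, and its slope there is negative. For small $\epsilon$, the point is released near this zero with $\dot{\mathsf F}<0$. Since $\lambda_*<1$, a new point is created at once.

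After the release, $\delta_j$ is constant and $b_+<b_{j,+}$ keeps decreasing. Thus (4.2) has a strictly negative derivative, and $z_j$ stays above $\mathsf F$. The path is regular through $k$ releases, and Theorem 1 applies. ∎

The kicks in Theorem 4 are very strong, with $\rho\approx2R/\chi_-(t_1)$. Escape itself does not require this. When the synchronization gap is wide, it can occur as soon as $\rho$ exceeds the bound in Theorem 2.

**Proposition 5.** *For every $\rho>1$ there are model parameters and a time $t_{\rm int}<t_C$ with the following property. After the kick, the trajectory remains captured by the baseline point for a positive time. On a subsequent interval, the weight of this point tends to zero.*

*Proof.* Let $\mathcal I=\max_\lambda\sum_\pm\Psi$, with $\Psi$ from (3.5). The baseline point holds the path while $\mathcal I>2R$. The sum is strictly concave in $\lambda$, so $\mathcal I$ is $C^1$ in time. As $\chi_+\to\infty$, locally uniformly in $\chi_-$ and $N_-$,

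$$
\mathcal I-\log\chi_+\ \longrightarrow\ J(\chi_-,N_-)=\max_{0<\lambda\le1}\big[\log\lambda+1-\lambda+\Psi_-\big].
$$

The function $J$ is nonincreasing in $N$, with $J(0,N)=0$ and $\partial_\chi J(0,N)=2-N$. Choose $x_1>0$ with $J(x_1,1+\rho)=-3\delta<0$. Then choose $x_0\in(0,x_1)$ with $J(x_0,N_-)>-\delta$, where $N_-=1+\rho(1+x_0)$.

Let $g\uparrow\beta$, put $t_{\rm int}=1/\gamma_+$, and choose $\sigma$ so that $\chi_-(t_{\rm int})=x_0$. Then $\chi_+(t_{\rm int})\to\infty$. The ratio $\chi_-$ reaches $x_1$ within a bounded time, during which $\log\chi_+$ changes by $o(1)$.

Fix $g$ close enough to $\beta$. By Sard's theorem, we can choose $2R$ to be a regular value of $\mathcal I$ with

$$
-2\delta<2R-\log\chi_+(t_{\rm int})<-3\delta/2 .
$$

Then $t_{\rm int}<t_C$, the point survives the kick, and it is later released with $\dot{\mathsf F}<0$. By (2.5), the slope of $E_*-\mathsf F$ increases at the release by $\sum_\pm a\dot a\|bw-z_*\|^2$, so it remains positive. The path is therefore regular slightly beyond the release, and Theorem 1 applies. ∎

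Here the score almost ignores the difference mode at the time of the kick. The perturbation takes effect later, when that mode begins to carry weight.

## 5. Discussion and Future Directions

For interventions on the difference mode of the symmetric Gaussian model, collapse is always final precisely when $g\le\beta/3$. This is the condition that the difference mode relaxes at most twice as fast as the common mode. Below the threshold, (3.1) and (3.3) give the outcome of the experiment away from the boundaries $t_{\rm int}=t_C$ and $\rho=\rho_c$. Above it, a denoised estimate that has settled on a training point need not be the output.

Equation (3.6) also bears on how interventions are read. A response of the common mode to a kick of the difference mode does not by itself show that the modes are dependent in the population, since memorization alone produces one. The experiments of [5] report responses of similar size in the two modes. They use a trained network on non-Gaussian data, so they are not a test of our formulas.

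We have assumed the exact empirical score, continuous time and a single Gaussian class. We have not treated the anisotropic relaxation matrix of [5], or limit paths with degenerate switches. Guided sampling is a natural next case, because guidance also drives a trajectory away from the forward marginals.

## A. Derivation of the Volume Bound

In both appendices, $o(1)$ denotes convergence to zero in probability, and times lie in a compact subinterval of $t>0$. A union bound gives $\max_i\|z_i\|\le C$ w.h.p. On this event $w$, all energies, $F$ and $\mathsf F$ are Lipschitz in time, uniformly in $d$.

Let $F'$, $\pi_i'$ and $m'$ be formed from the unmarked points only. Let $F''$ be the free energy after also deleting the unmarked point of lowest energy. Define

$$
U_1=\mathsf F-F',\qquad U_2=\mathsf F-F'',\qquad P=\sum_i(\pi_i')^2,\qquad y=m'-bw .
$$

**Lemma 6.** *Uniformly in time and in bounded $w$, we have $U_1\ge U_2\ge-o(1)$.*

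*Proof.* Fix $(w,t)$ and take $\lambda$ slightly below $\lambda_*$, so that $H(\lambda)<R$. Consider the points whose energy, and whose log density ratio in (2.4) divided by $d$, are within $\varepsilon$ of their means under $\mathcal N(bw,D)$. This set has $\mathcal N$-measure at least $\frac12e^{-d(H+\varepsilon)}$.

For small $\varepsilon$, Chernoff's bound shows that the set contains at least $e^{d(R-H-2\varepsilon)}$ training points, except with probability $\exp(-e^{cd})$. After any bounded number of deletions, the free energy is therefore at most

$$
f(\lambda)+(R-H)(1/\lambda-1)+3\varepsilon+o(1).
$$

The first two terms tend to $\mathsf F$ as $\lambda\uparrow\lambda_*$. A net of size $e^{Cd}$ in $(w,t)$ makes the bound uniform. ∎

In the other direction, for fixed $w$ and independent Gaussian unmarked points,

$$
\mathbb E\,e^{d\lambda U_1}\le1,\qquad \mathbb E\,e^{d\lambda(U_1+U_2)}\le1. \tag{A.1}
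$$

Both bounds follow from (2.4) and subadditivity of $x\mapsto x^\lambda$. The second also uses $e^{-d(F'+F'')}\le\sum_{i\ne j}e^{-d(E_i+E_j)}$. In particular, a fresh state has $U_1=o(1)$, and its free energy $F$ converges to a constant $F_0$.

Start from a fresh state at generation time $\tau_0$, and keep its marked points. Define

$$
V(\Gamma)=\frac12\sum_\pm\log\det(2\pi e\,\Gamma),\qquad B=V(\Gamma)-V(\Gamma^0)-(F-F_0).
$$

As the next proof shows, $B$ is the growth of the volume available to the state, minus the expansion produced by the flow. Let $\mathcal K$ be a compact set of positive definite Gram matrices.

**Lemma 7.** *Fix a time $\tau\ge\tau_0$. Let $\Phi\ge0$ be a function of $w$, the training set and possibly additional randomness. Suppose that for fixed $w$ and marked points with $\Gamma\in\mathcal K$, its mean over independent Gaussian unmarked points is uniformly at most $e^{o(d)}$. Then, along the trajectory, $d^{-1}\log\Phi\le B+o(1)$ on the event $\Gamma\in\mathcal K$.*

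*Proof.* Differentiating (2.2) gives

$$
\dot F=\sum_\pm a\dot a\sum_i\pi_i\|z_i-m\|^2=\frac1d\,\operatorname{div}_w(\dot a\,m). \tag{A.2}
$$

The flow therefore has Jacobian $\exp d\big(F(\tau)-F(\tau_0)\big)$.

We may restrict the initial law to $\Gamma=\Gamma^0+o(1)$ and $F=F_0+o(1)$. There the density of $\mathcal N_{\Gamma^0}$ is $e^{-dV(\Gamma^0)+o(d)}$. By Liouville's theorem, up to mass $o(1)$ the law at time $\tau$ is at most

$$
e^{dB+o(d)}\;e^{-dV(\Gamma)}\,dw\,dz_1\cdots dz_k\otimes\mathcal N^{\otimes(n-k)}. \tag{A.3}
$$

The integral of $e^{-dV(\Gamma)}$ over $\Gamma\in\mathcal K$ is at most $e^{o(d)}$. To see this, cover $\mathcal K$ by small cells and compare the integrand on each cell with a Gaussian density. Hence $\Phi e^{-dB}1_{\Gamma\in\mathcal K}$ has integral at most $e^{o(d)}$ under (A.3). Markov's inequality finishes the proof. ∎

Formula (A.3) also shows that *the state is fresh at any time at which $\Gamma$ converges to a positive definite limit and $B=o(1)$.*

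Let $\Pi$ project each mode onto the span of $w$ and the marked points.

**Lemma 8.** *There is $c>0$ such that, at each fixed time and on the event $\{\Gamma\in\mathcal K,\ B\le c\}$, the following hold up to additive errors $o(1)$.*

*(a) $\lambda(U_1+U_2)\le B$. In particular, $B\ge0$.*

*(b) In each mode,*

$$
\|y\|^2=DP+O\big(P\sqrt{|B|}\big),\qquad \|\Pi y\|=O\big(\sqrt{P|B|}\big),\qquad \sum_i\pi_i'\|z_i-bw\|^2=D+O\big(\sqrt{P|B|}\big).
$$

*(c) For fixed $S>0$, if $R-H(1)\ge S$ and $B\le cS^2$, then $P=0$.*

*Proof.* Part (a) follows from (A.1) and Lemmas 6 and 7.

Draw $K$ independent indices from $\pi'$, and let $\mathcal J$ be the set of their distinct values. Put $\eta_i=(z_i-bw)/\sqrt D$ and

$$
\mathcal E^2=\sum_\pm\Big[\sum_{i,j\in \mathcal J}\big(\langle\eta_i,\eta_j\rangle-\delta_{ij}\big)^2+\sum_{i\in \mathcal J}\|\Pi\eta_i\|^2\Big].
$$

Suppose first that the $\eta_i$ were independent standard Gaussians. Let $G$ be the Gram matrix of the vectors $(1-\Pi)\eta_i$. By Cramér's theorem [15], the large deviation rate in each mode is

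$$
\tfrac12\sum_i\|\Pi\eta_i\|^2+\tfrac12\operatorname{tr}(G-1-\log G).
$$

The total rate is at least $c_0\min(\mathcal E^2,1)$, with $c_0>0$ independent of $K$. By Varadhan's lemma, $\exp\big(dc_0\min(\mathcal E^2,1)\big)$ would then have mean at most $e^{o(d)}$.

Return to the sampled indices. A given set $\mathcal J$ occurs with probability at most $K^K\prod_{i\in \mathcal J}\pi_i'$. Since $\pi_i'\le(\pi_i')^\lambda$, we have

$$
\pi_i'\,e^{d\lambda U_1}\le e^{-d\lambda(E_i-\mathsf F)} .
$$

After summing over distinct indices, (2.4) converts these factors into independent standard Gaussian laws for the $\eta_i$. Lemma 7 therefore gives

$$
\lambda|\mathcal J|U_1+c_0\min(\mathcal E^2,1)\le B+o(1).
$$

By Lemma 6, for $c<c_0$ this implies $\mathcal E^2\le B/c_0+o(1)$.

Let $\hat\pi_i$ be the empirical frequencies of the sampled indices. By Cauchy–Schwarz, the three estimates in (b) hold for $\hat\pi$, with $\mathcal E$ in place of $\sqrt{|B|}$. The training points are bounded. So the averages under $\hat\pi$, and $\sum_i\hat\pi_i^2$, differ from their counterparts for $\pi'$ by $O(K^{-1/2})$ in probability, uniformly in $d$. Letting $d\to\infty$ and then $K\to\infty$ proves (b).

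For (c), fix $\varepsilon>0$. A point with $\pi_i'\ge\varepsilon$ lies in $\mathcal J$ with probability at least $1-(1-\varepsilon)^K$. Its energy is $F'+o(1)\le\mathsf F+o(1)$. However, every point of $\mathcal J$ has energy $\mathsf F+R-H(1)+O(\mathcal E)$. These statements are incompatible when $c$ is small. Hence $\max_i\pi_i'=o(1)$. ∎

## B. Derivation of the Limiting Dynamics

We prove Theorem 1 by induction over the stages of the limit path. Each stage begins from a fresh state at a time $\tau_0$, and we show that it ends in one. The errors in Lemma 8 are bounded and vanish in probability at each fixed time. Their time integrals therefore also vanish in probability.

**Step 1: a marked point holds the path.** Suppose that, along the limit path on a closed interval, $E_j$ is strictly below $\mathsf F$ and the other marked energies. Consider

$$
\tilde w(\tau)=w(\tau_0)+\big(a(\tau)-a(\tau_0)\big)z_j .
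$$

Under the product law in (2.7), this curve is independent of the unmarked points. Apply (A.1) on a fine grid of times and use Lipschitz continuity. We obtain $F'\ge\mathsf F-o(1)$ uniformly along $\tilde w$.

In a small tube around $\tilde w$, all points other than $z_j$ thus have exponentially small total weight. The trajectory stays in this tube and is exponentially close to $\tilde w$. By Lipschitz continuity, convergence extends to a release time.

Adding a multiple of a marked point to $w$ leaves $\det\Gamma$ unchanged. Moreover, $F=E_j+o(1)$ is constant up to $o(1)$. Hence $B=o(1)$, and the state remains fresh.

**Step 2: a point is released.** Suppose $z_j$ is released at $\tau_0$. On a short interval of length $\delta_0$ we have $B=O(\delta_0)+o(1)$, and the other marked points have exponentially small weight. Thus $m=z_j+\omega(m'-z_j)+o(1)$ for some $\omega\in[0,1]$. Direct differentiation gives

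$$
\dot E_j-\dot F'=\omega\sum_\pm a\dot a\,\|m'-z_j\|^2-\sum_\pm\dot a\sum_i\pi_i'\,\langle w-az_i,z_j-z_i\rangle+o(1).
$$

By Lemma 8(b), the last double sum equals the right side of (2.5) at $m=z_j$, up to $O(\sqrt{\delta_0})+o(1)$. By regularity it is negative, with a fixed margin, when $\delta_0$ is small. Therefore $E_j-F'\ge c(\tau-\tau_0)-o(1)$. At every later time in this interval, the marked points have total weight $o(1)$.

**Step 3: evolution while the marked points are negligible.** Let $w^\perp$ be the component of $w$ orthogonal to the marked points. Write $\mathrm{err}$ for any term of size $O(\sqrt{P|B|})+o(1)$. Lemma 8(b), together with (2.5) and (A.2), gives

$$
\dot V=\sum_\pm\dot a\,\frac{\langle w^\perp,m\rangle}{\|w^\perp\|^2}=\lambda\kappa+\mathrm{err},\qquad \dot F=\kappa(1-P)+\mathrm{err},\qquad \dot{\mathsf F}=\kappa+\mathrm{err}.
$$

The formula for $\dot F$ also holds for $\dot F'$. Hence

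$$
\dot U_1=\kappa P+\mathrm{err},\qquad \dot B=\lambda\kappa P-\kappa(1-\lambda)(1-P)+\mathrm{err}. \tag{B.1}
$$

Both $U_1$ and $B$ are $o(1)$ at $\tau_0$.

**Step 4: the liquid phase.** Take an interval on which the limit path obeys (L) with $R-H(1)\ge2S>0$. Stop the trajectory if $B$ reaches $c\min(S^2,1)$, or if $\Gamma$ leaves a small neighborhood of its limiting value.

Until then, the marked points are negligible, by regularity and Step 2. Also $\lambda=1$, and Lemma 8(c) gives $P=o(1)$. It follows that $y=o(1)$ and $\dot B=o(1)$. So w.h.p. the trajectory is not stopped, and it follows (L). Letting $S\downarrow0$ and using Lipschitz continuity extends convergence, and $B=o(1)$, to the time at which $H(1)=R$. The state is fresh there.

**Step 5: a new point captures the trajectory.** Suppose (N) applies at $\tau_0$. Fix $\delta_0$ small and consider $\tau=\tau_0+\delta$ with $0<\delta\le\delta_0$. The marked points are negligible on this interval, so (B.1) holds. Put

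$$
\mathcal P=\int_{\tau_0}^{\tau}\kappa P,\qquad \mathcal L=\int_{\tau_0}^{\tau}\kappa(1-\lambda)(1-P),\qquad B^*=\sup_{[\tau_0,\tau]}\max(B,0).
$$

By Cauchy–Schwarz, the integrated errors are at most $C\sqrt{\delta\,\mathcal PB^*}+o(1)$. The second equation in (B.1) then gives $B^*\le2\mathcal P+o(1)$. Since $\lambda$ varies by $O(\delta)$,

$$
U_1=\mathcal P+O(\sqrt\delta\,\mathcal P)+o(1),\qquad B=\lambda\mathcal P-\mathcal L+O(\sqrt\delta\,\mathcal P)+o(1).
$$

Substituting into Lemma 8(a), we find

$$
\lambda U_2+\mathcal L\le C\sqrt\delta\,\mathcal P+o(1). \tag{B.2}
$$

We claim that $\mathcal P$ is bounded away from zero w.h.p. By Lemma 6 and (B.2),

$$
\int_{\tau_0}^\tau(1-\lambda)\le C\mathcal P+o(1).
$$

By Lemma 8(b), $\int_{\tau_0}^\tau\|y\|\le C\sqrt{\mathcal P}+o(1)$. The trajectory is therefore within $C\sqrt{\mathcal P}+o(1)$ of the curve on which $w/\sqrt{1+\chi}$ is constant.

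Along that curve $H(1)>R$ for $\tau>\tau_0$, by (2.6). Hence its integral of $1-\lambda_*$ is a positive constant $c_\delta$. Comparing the two integrals gives $c_\delta\le C\sqrt{\mathcal P}+o(1)$, which proves the claim.

For small $\delta_0$, (B.2) now gives

$$
F''-F'=U_1-U_2\ge\mathcal P/2-o(1).
$$

So one unmarked point carries all but an exponentially small part of the weight. Since $\mathcal P$ is nondecreasing, the gap has a common positive lower bound at all times in $[\tau_0+\delta,\tau_0+\delta_0]$. A fine grid and Lipschitz continuity of the energies show that, w.h.p., the same point leads throughout this interval.

Apply Lemma 8(b) at $\tau_0+\delta$, where $P=1-o(1)$ and $B=O(\delta)+o(1)$. The leading point has the form $bw+\sqrt D\eta$ required by (N), up to $O(\sqrt\delta)$. It is also the leader at $\tau_0+\delta_0$, so it does not depend on $\delta$. Letting $\delta\downarrow0$ gives the exact limiting form.

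By the marking rule, the state at $\tau_0$ remains fresh when this point is marked. The trajectory follows (C) up to $\tau_0+\delta_0$. For the enlarged set of marked points, $V$ and $F$ are constant up to $o(1)$. The state at $\tau_0+\delta_0$ is thus fresh, and Step 1 takes over. This completes the induction.

**Step 6: the output.** Suppose $z_j$ eventually holds the limit path, so that $\xi=w-az_j$ is eventually constant in the limit. A union bound over pairs shows that, w.h.p., all training points are at normalized distance at least some $c>0$ from one another.

As $t\to0$ we have $a_\pm\to\infty$ and $a_+/a_-\to1$. From a sufficiently small fixed $t$ onward, it follows that $E_i-E_j\ge c'a_+^2$ for all $i\ne j$, as long as $\xi$ has moved by at most one. During this time

$$
\|\dot\xi\|\le C\dot a\,n\,e^{-dc'a_+^2}.
$$

The integral of this bound down to $t=0$ tends to zero. Hence $\xi$ stays bounded, $w/a\to z_j$, and the sampler outputs $\sigma z_j$. ∎
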